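# At Most Twice the Rank: Sharp Width Guarantees for One-Shot Neural Network Training and Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot structured pruning trains a wide network with a group-lasso penalty on its zero-invariant groups (ZIGs) and deletes the groups that end at zero. We determine how many units can survive. In a ReLU network of any depth and width, each hidden layer keeps at most **twice the rank of its feature matrix at every global minimizer**, and at most **four times that rank at every local minimizer**. On $N$ samples this gives $2N$ and $4N$ neurons, whereas weight decay can require $N^2/4$. The factor two extends to Conv-BN layers, gated units and attention values, and the rank can be replaced by an effective dimension. Both constants are optimal for the class of layers we treat. We also prove that the Half-Space Stochastic Projected Gradient method (HSPG) identifies its final architecture in finite time, with batch size one and without assuming smoothness or strict complementarity. With one additional least-squares step, a single run attains the factor two.

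## 1 Introduction

Structured pruning deletes whole neurons or channels, so that the smaller network runs faster on ordinary hardware. A common way to choose them is to penalize groups of weights during training [1, 2]. The Only-Train-Once (OTO) framework of Chen et al. [3] makes this a one-shot procedure. It partitions all parameters $x\in\mathbb R^n$ into a set $\mathcal G$ of ZIGs, each containing the parameters that produce one unit's output, and solves

$$\min_x\ \psi(x):=f(x)+\lambda r(x),\qquad f:=\frac1N\sum_{i=1}^N f_i,\qquad r(x):=\sum_{g\in\mathcal G}\|[x]_g\|,\tag{1}$$

with $\lambda>0$. Its optimizer, HSPG, sets groups exactly to zero, and these groups are deleted without fine-tuning.

The existing theory leaves three questions open. *(i)* It does not say how slim the resulting network is. *(ii)* Its analysis of HSPG needs a smooth loss, growing batches and a start near a solution. *(iii)* It does not say whether ZIGs do anything beyond making deletion safe.

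In this paper we answer these questions through one comparison. Deleting a unit whose group has norm $r_j$ saves $\lambda r_j$ in penalty. The next layer can then rebuild the deleted feature from the remaining ones. At a stationary point of (1), this costs at most $\lambda r_j/(2(1-\tau_j))$, where $\tau_j$ is the leverage score of the feature. Every unit of a global minimizer therefore has $\tau_j\ge 1/2$, and leverage scores sum to the rank.

Our contributions are the following.

- **Width of Every Minimizer.** We prove the factors two and four for any data, any locally Lipschitz loss and any $\lambda>0$ (Theorem 1).
- **Effective Dimension.** Approximate linear dependence is removed as well, which keeps the bounds informative when $N$ exceeds the width (Theorem 2).
- **One-Shot Training.** HSPG finds the exact support of its limit points in finite time. With the additional step, these points satisfy the bounds for global minimizers (Theorem 3).
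- **Sharpness.** Neither constant can be lowered (Theorem 4), and no linear bound holds once the group norms are squared (Proposition 1).

## 2 Related Work

The closest width bounds concern weight decay. They use Carathéodory-type arguments, produce one narrow solution, and are quadratic in $N$. The table compares them with ours for fully connected ReLU networks, where $H$ is the matrix of a layer's activations on the data.

| Penalty | Solutions covered | Neurons per hidden layer |
|---|---|---|
| Weight decay, Jacot et al. [4] | some equivalent solution | $N(N+1)$; $N^2/4$ can be necessary |
| Weight decay, Shenouda et al. [5] | some global minimizer | a product of two ranks, at most $N^2$ |
| **ZIGs, Theorem 1** | **every local minimizer** | $4\operatorname{rank}H\le4N$ |
| **ZIGs, Theorem 1** | **every global minimizer** | $2\operatorname{rank}H\le2N$ |

Second-order conditions have been used to bound the support of local minimizers under concave penalties, for linear models [6] and shallow scalar-output networks [7]. For matrix factorization, group penalties on the factors are known to reveal the rank [8]. We know of no earlier bound linear in the rank for all minimizers of a deep multi-output network.

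Several ingredients are borrowed. Balance identities from rescaling symmetry are standard [5, 9]. Deleting a unit and refitting the others is the idea of Optimal Brain Surgeon [10], and the factor $1/(1-\tau_j)$ appears in greedy column removal [11]. Ridge leverage scores are used to compress trained networks in [12]. Our observation is that for ZIGs the balance identity prices the refit in terms of the deleted unit's own penalty. Palma et al. [13] note that penalizing incoming weights is ill-posed if the outgoing weights can grow freely. In (1) every parameter is penalized, so this does not occur.

Finite identification is known for dual averaging [14] and for a normal-map stochastic method [15], with a smooth loss and strict complementarity. The original analysis of HSPG assumes strict complementarity for every mini-batch [16]. We show that this property holds automatically for hidden units. For convergence to stationary points we rely on [17, 18], and our stability argument is in the spirit of [19].

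## 3 Width of OTO Networks

Write $r_g:=\|[x]_g\|$ and $R:=\max_g r_g$. Let $D(x):=\frac1N\sum_i\partial f_i(x)$, where $\partial$ is the Clarke subdifferential. A point is *stationary* if $0\in D(x)+\lambda\partial r(x)$. Every local minimizer is stationary.

### 3.1 Layers of Zero-Invariant Groups

**Definition 1 (Layer).** A *layer* consists of a set $J\subset\mathcal G$ of groups, called *units*, and a matrix $W$ of parameters with columns $w_j$, $j\in J$, such that:

- **(L1)** Each row of $W$ lies in a single group outside $J$.
- **(L2)** $f_i(x)=F_i(H_iW^\top,y)$, where $y$ collects the parameters outside $W$ and the units, and column $j$ of $H_i$ is $h_{ij}([x]_j,y)$. The maps $F_i$ and $h_{ij}$ are locally Lipschitz.
- **(L3)** Each unit has a block of coordinates $\gamma_j$, its *gain*, such that multiplying $\gamma_j$ by $c\ge0$ multiplies every $h_{ij}$ by $c$.

The *feature matrix* $H$ is the vertical stack of the matrices $H_i/\sqrt N$. A unit is *live* if $r_j>0$, and then $\rho_j:=\|\gamma_j\|^2/r_j^2$. We write $m$ for the number of live units. Zero units have zero columns in $H$.

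**Fully Connected ReLU Layer.** A unit is a weight row with its bias, and $W$ is the next weight matrix. The gain is the whole group, so $\rho_j=1$. The matrix $H$ has $N$ rows.

**Conv-BN.** A unit is a filter with its bias and its batch-normalization scale and shift. The scale and shift form the gain. Any locally Lipschitz activation may precede the normalization, and a ReLU may follow it. The rows of $H_i$ are spatial positions, and the rows of $W$ are pairs of an output channel and a kernel offset. With mini-batch statistics, $i$ indexes mini-batches. The inner layers of residual blocks are included.

**Attention and Gated Units.** A value row of an attention layer is its own gain, and $W$ is the output projection. For a gated unit such as SwiGLU, the gain is the row that enters linearly.

### 3.2 Width of Minimizers

For $\mu>0$ let $P(\mu):=H^\top H(H^\top H+\mu I)^{-1}$. Let $P(0)$ be its limit as $\mu\downarrow0$, the orthogonal projector onto the row space of $H$. The *leverage scores* and the *effective dimension* are

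$$\tau_j(\mu):=P(\mu)_{jj},\qquad d_{\rm eff}(\mu):=\sum_j\tau_j(\mu)\le d_{\rm eff}(0)=\operatorname{rank}H .$$

When $\tau_j(\mu)<1$, put $v^{j,\mu}:=(I-P(\mu))e_j/(1-\tau_j(\mu))$. For $\mu>0$ we have $I-P(\mu)=(I+H^\top H/\mu)^{-1}$, so $v^{j,\mu}$ attains

$$\min_{v:\,v_j=1}\ \Big\{\|v\|^2+\frac{\|Hv\|^2}{\mu}\Big\}=\frac1{1-\tau_j(\mu)} .\tag{2}$$

For $\mu=0$ we have $Hv^{j,0}=0$ and $\|v^{j,0}\|^2=1/(1-\tau_j(0))$.

**Definition 2 (Fold).** The point $\mathrm{Fold}_{j,\mu}(x)$ is obtained by replacing $W$ with $W-w_j(v^{j,\mu})^\top$ and setting $[x]_j=0$. A stationary point is *fold-stable* if no fold of a live unit with $\mu>0$ lowers $\psi$.

A fold replaces feature $j$ by its ridge regression on the other features. Every global minimizer is fold-stable.

**Theorem 1.** *The following hold in every layer.*

*(i) At a fold-stable point, every live unit has $\tau_j(0)\ge1-\rho_j/2\ge1/2$. Hence*
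$$m\le2\operatorname{rank}H,$$
*and the live columns of $H$ can be partitioned into two linearly independent sets.*

*(ii) At a local minimizer, every live unit has $\tau_j(0)\ge\rho_j/4$. If each gain is its whole group, then*
$$m\le4\operatorname{rank}H,$$
*and the live columns can be partitioned into four linearly independent sets. For a Conv-BN layer with ReLU and statistics taken over the whole training set, $m\le8\operatorname{rank}H$.*

Any layer from which $H$ can be recovered linearly has at least $\operatorname{rank}H$ units. Theorem 1 thus places the width within a constant factor of the smallest one that carries the same features. The next result does not need exact linear dependence.

**Theorem 2.** *Fix a layer and a point $x$ with a live unit.*

*(i) Suppose each $F_i$ has a jointly continuous gradient in its first argument, and that at the given $y$ this gradient is $\beta$-Lipschitz. Then the leverage and width bounds of Theorem 1 hold with $\tau_j(\mu)$ and $d_{\rm eff}(\mu)$ in place of $\tau_j(0)$ and $\operatorname{rank}H$, for*
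$$\mu=\frac{\lambda}{\beta R}.$$

*(ii) Suppose that, for all $y'$ near $y$, each $F_i(\cdot,y')$ is $G$-Lipschitz and each $h_{ij}(\cdot,y')$ is $B$-Lipschitz. If $x$ is fold-stable, then*
$$m\le3\,d_{\rm eff}(\mu),\qquad \mu=\frac{\lambda^4}{8G^4B^2R^2}.$$

Part (i) applies, for example, to the last hidden layer under square or cross-entropy loss. Part (ii) applies to all hidden layers of a fully connected ReLU network with a Lipschitz loss. There $G$, $B$ and $R$ are bounded in terms of $r(x)$, the depth, the input radius and the loss, independently of the widths and of $N$.

### 3.3 HSPG with Folding

Fix a family of layers with disjoint sets of units. Algorithm 1 is HSPG with its half-space test applied to these units, followed by an optional folding step. Let $[\zeta(x)]_g=[x]_g/r_g$ for nonzero groups and $0$ otherwise.

> **Algorithm 1. HSPG with optional folding.**
>
> **Input:** $x_0$, steps $\alpha_k>0$, $\epsilon\in[0,1)$, switching time $k_0$, period $T$, and a sequence $(\mu_l)$ dense in $(0,\infty)$.
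>
> For $k=0,1,2,\dots$:
> 1. Draw $i$ uniformly and take $p_k\in\partial f_i(x_k)$ by a measurable rule.
> 2. Set $\tilde x=x_k-\alpha_k(p_k+\lambda\zeta(x_k))$.
> 3. *Half-space step.* If $k\ge k_0$, set $[\tilde x]_j=0$ for each unit with $[x_k]_j=0$ or $[\tilde x]_j^\top[x_k]_j<\epsilon\|[x_k]_j\|^2$.
> 4. *Folding step (optional).* If $k\ge k_0$, $T$ divides $k$, and $\psi(\mathrm{Fold}_{j,\mu_l}(\tilde x))<\psi(\tilde x)$ for some live unit $j$ and some $l\le k$, replace $\tilde x$ by one such fold.
> 5. Set $x_{k+1}=\tilde x$.

**Assumption 1.**

- **(A1-1)** The $f_i$ are bounded below and definable in a common o-minimal structure. This covers standard networks and losses.
- **(A1-2)** $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

**Theorem 3.** *Under Assumption 1, the following hold.*

*(i) For every $x_0$ and $\delta\in(0,1)$ there is $a>0$ with this property. If $\sum_k\alpha_k^2\le a^2$, then with probability at least $1-\delta$ the iterates are bounded and $\psi(x_k)\le\psi(x_0)+\delta$ for all $k$.*

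*(ii) Almost surely on the event that the iterates are bounded, $\psi(x_k)$ converges and every limit point is stationary for (1). After finitely many iterations, the live units of $x_k$ are exactly the live units of every limit point.*

*(iii) If the folding step is used, these limit points are also fold-stable.*

Parts (i) and (ii) hold with or without folding.

### 3.4 Pruning Without Fine-Tuning

Deleting zero ZIGs does not change a network's output. Theorems 1 and 3 therefore give an end-to-end guarantee.

**Corollary 1.** *Run Algorithm 1 with folding on all hidden layers of a fully connected ReLU network of any depth and widths. Use any initialization, and take steps as in Theorem 3(i). With probability at least $1-\delta$:*

- *the objective never exceeds $\psi(x_0)+\delta$;*
- *the architecture is fixed after finitely many iterations;*
- *each hidden layer keeps at most $2\operatorname{rank}H\le2N$ neurons, with $H$ evaluated at any limit point.*

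## 4 Sharpness

Given $U\in\mathbb R^{d\times M}$, consider

$$\psi(\gamma,W)=\tfrac12\|U\Gamma W^\top-I_d\|_F^2+\lambda\big(\|\gamma\|_1+\|W\|_F\big),\qquad\Gamma=\operatorname{diag}(\gamma).\tag{3}$$

This is problem (1) for a layer that scales $M$ input channels, followed by a convolution with one output channel and $d$ kernel offsets, trained on $d$ impulse inputs. Each unit is a scalar gain $\gamma_j$, the matrix $W$ is one group, and $H=U\Gamma$ has rank at most $d$.

**Theorem 4.** *Let $\eta\in(0,1)$.*

*(i) For some $U$ and all small $\lambda$, every global minimizer of (3) has more than $(2-\eta)d$ live units.*

*(ii) For some $U$ and all small $\lambda$, (3) has a local minimizer with more than $(4-\eta)d$ live units.*

**Comparison with Weight Decay.** The same model shows that the linear bound depends on the form of the penalty.

**Proposition 1.** *For every $d$ there is $U$ such that, with the penalty in (3) replaced by $\lambda(\|\gamma\|^2+\|W\|_F^2)$ and $\lambda<1/2$, every global minimizer has $d(d+1)/2$ live units.*

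*Proof.* Let the columns of $U$ be the vectors $(e_a-e_b)/\sqrt2$, $1\le a<b\le d+1$, written in an orthonormal basis of $\mathbf 1^\perp$. Put $K=U\Gamma^2U^\top$. Minimizing over $W$ leaves $\lambda\operatorname{tr}(K+2\lambda I)^{-1}+\lambda\operatorname{tr}K$. Over positive semidefinite matrices, this has the unique minimizer $K=(1-2\lambda)I$. Now $2K$ is the Laplacian of the complete graph with edge weights $\gamma_j^2$, restricted to $\mathbf 1^\perp$. It is a positive multiple of $I$ exactly when all weights are equal and positive. ∎

On the same data, every global minimizer of (3) has at most $2d$ live units.

## 5 Conclusion And Future Work

The ZIG penalty limits every layer to twice the rank of its features at global minimizers. For ReLU layers the factor at local minimizers is four, and one training run with folding attains the factor two.

The results have limits. They compare a layer with its own features, not with the smallest network that fits the data. Theorem 3 gives neither a rate nor global optimality, and its rank guarantee needs the folding step, which evaluates $\psi$ on the full data. Definition 1 excludes residual streams and units without a gain. We have not determined whether the constants can be lowered for fully connected ReLU networks specifically.

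## Appendix A. Width Analysis

**Organization.** Section A.1 bounds the change of $\psi$ under a partial fold. Section A.2 proves Theorems 1 and 2. Section A.3 contains the support lemmas, which are independent of A.1 and A.2.

Let $x$ be stationary, and fix $p\in D(x)$ witnessing this. In particular,

$$[p]_g=-\lambda[x]_g/r_g\quad\text{for every nonzero group }g.\tag{4}$$

We write $p_W$, $p_{w_j}$ and $p_{\gamma_j}$ for the corresponding blocks of $p$. Let $g(a)$ be the group containing row $W_a$ of $W$, and define

$$q_j:=\sum_{a:\ r_{g(a)}>0}\frac{W_{aj}^2}{r_{g(a)}} .$$

Lemma 3 shows that $q_j=\rho_jr_j>0$ and $\|w_j\|^2\le Rq_j$ for every live unit.

### A.1 Change of the Objective Under a Fold

Fix a live unit $j$, a vector $v$ with $v_j=1$, and $\theta\in\mathbb R$. Put $E:=-\theta w_jv^\top$. Let $x^E$ be $x$ with $W$ replaced by $W+E$, and set

$$\omega:=f(x^E)-f(x)-\langle p_W,E\rangle .$$

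**Lemma 1.** *(a) For $s>-1$, obtain $x'$ from $x^E$ by multiplying $\gamma_j$ by $\sqrt{1+s}$ and dividing column $j$ of $W+E$ by $\sqrt{1+s}$. Then*

$$\psi(x')-\psi(x)\le\omega+\frac{\lambda q_j}2\Big[\theta^2\|v\|^2-\frac{(1-\theta)^2s}{1+s}\Big]+\lambda r_j\big[\sqrt{1+\rho_js}-1\big].$$

*(b) For $\theta=1$, obtain $x'$ from $x^E$ by setting unit $j$ to zero. Then*

$$\psi(x')-\psi(x)\le\omega+\frac{\lambda q_j}2\|v\|^2-\lambda r_j .$$

*(c) If $Hv=0$, then $\omega=0$. Under the hypothesis of Theorem 2(i), $\omega\le\frac\beta2\theta^2\|w_j\|^2\|Hv\|^2$. Under that of Theorem 2(ii), $\omega\le2G|\theta|\,\|w_j\|\,\|Hv\|$.*

*Proof.* (a) By (L2) and (L3), $f(x')=f(x^E)$. A row of $W$ in a zero group has $W_{aj}=0$ and does not move. For any other row, the squared norm changes by

$$2\langle W_a,E_a\rangle+W_{aj}^2\Big[\theta^2\|v\|^2-\frac{(1-\theta)^2s}{1+s}\Big].$$

Apply $\sqrt{r_g^2+t}\le r_g+t/(2r_g)$ to each nonzero group containing rows of $W$, multiply by $\lambda$, and sum. By (4), the terms $2\langle W_a,E_a\rangle$ contribute exactly $-\langle p_W,E\rangle$. The other terms contribute $\lambda q_j/2$ times the bracket. Finally, the norm of unit $j$ becomes $r_j\sqrt{1+\rho_js}$.

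(b) Column $j$ of $W+E$ vanishes, so again $f(x')=f(x^E)$. Use the same computation with $s=0$, and note that unit $j$ loses its entire norm.

(c) We have $\|HE^\top\|_F=|\theta|\,\|w_j\|\,\|Hv\|$. If this is zero, then $f(x^E)=f(x)$, and $\langle p_W,E\rangle=0$ by Lemma 2(b).

In the smooth case, $\nabla_Wf_i$ exists and is continuous, so $p_W=\nabla_Wf(x)$. The descent lemma for each $F_i$ gives $\omega\le\frac\beta2\|HE^\top\|_F^2$.

In the Lipschitz case, $|f(x^E)-f(x)|\le\frac GN\sum_i\|H_iE^\top\|_F\le G\|HE^\top\|_F$. Lemma 2(b) gives the same bound for $|\langle p_W,E\rangle|$. ∎

### A.2 Proof of Theorems 1 and 2

Take $\mu=0$ for Theorem 1 and $\mu=\lambda/(\beta R)$ for Theorem 2(i). The leverage bounds are trivial if $\tau_j(\mu)=1$. Otherwise let $v=v^{j,\mu}$ and $A=1/(1-\tau_j(\mu))$. In both cases,

$$\omega+\frac{\lambda q_j}2\theta^2\|v\|^2\le\frac{\lambda q_j}2A\theta^2.\tag{5}$$

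For $\mu=0$ this holds because $\omega=0$. For $\mu>0$ it follows from Lemma 1(c), the bound $\beta\|w_j\|^2\le\lambda q_j/\mu$, and (2).

**Fold-stable points.** The fold with parameter $\mu$ does not lower $\psi$. For $\mu=0$ this follows by continuity as $\mu\downarrow0$. Lemma 1(b) and (5) give $q_jA/2\ge r_j$. Hence $A\ge2/\rho_j$, that is, $\tau_j(\mu)\ge1-\rho_j/2$.

**Local minimizers.** Insert (5) into Lemma 1(a), use $q_j=\rho_jr_j$, and expand at $(\theta,s)=(0,0)$. The linear terms cancel, leaving

$$0\le\frac{\lambda q_j}2\Big[A\theta^2+2\theta s+\Big(1-\frac{\rho_j}4\Big)s^2\Big]+O(|\theta|^3+|s|^3).$$

The quadratic form must be positive semidefinite. So $A(1-\rho_j/4)\ge1$, that is, $\tau_j(\mu)\ge\rho_j/4$.

**Counting.** Summing over live units gives the width bounds. For Conv-BN we use $\rho_j\ge1/2$ from Lemma 4.

For a set $S$ of units, let $H_S$ consist of the corresponding columns. The principal submatrix $P(0)_{SS}$ has eigenvalues in $[0,1]$. Its rank is at most $\operatorname{rank}H_S$, because $P(0)=H^+H$. Hence $\sum_{j\in S}\tau_j(0)\le\operatorname{rank}H_S$, and every set of live units satisfies $|S|\le k\operatorname{rank}H_S$, with $k=2$ or $4$ respectively. By Edmonds' theorem [20], this condition is equivalent to the existence of a partition into $k$ linearly independent sets.

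**Theorem 2(ii).** Take $\mu$ as stated and $v=v^{j,\mu}$. Lemma 1(b) and (c), with $q_j\le r_j$ and $\|w_j\|^2\le Rr_j$, give

$$1\le\tfrac12\|v\|^2+b\|Hv\|\le\tfrac12\|v\|^2+\tfrac14+b^2\|Hv\|^2,\qquad b:=\frac{2G}\lambda\sqrt{\frac R{r_j}} .$$

By Lemma 3, $r_j\ge\lambda^2/(G^2B^2R)$, so $2b^2\le1/\mu$. Thus $\|v\|^2+\|Hv\|^2/\mu\ge3/2$, and (2) gives $\tau_j(\mu)\ge1/3$. Summing over live units completes the proof. ∎

### A.3 Support Lemmas

In Lemmas 2 and 3, $G$ and $B$ need only be Lipschitz constants of the $F_i$ and $h_{ij}$ in their first arguments near the point considered. They can be chosen uniformly for $x$ in a compact set.

**Lemma 2.** *At any $x$, every $p\in D(x)$ satisfies*

- *(a) $\langle p_{\gamma_j},\gamma_j\rangle=\langle p_{w_j},w_j\rangle$;*
- *(b) $|\langle p_W,E\rangle|\le G\|HE^\top\|_F$ for every matrix $E$ of the size of $W$;*
- *(c) $\|[p]_j\|\le GB\|w_j\|$.*

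*Statement (c) also holds for every $p\in\partial f_i(x)$.*

*Proof.* First let $p=\nabla f_i(x)$ at a point of differentiability. The function $f_i$ is invariant under $(\gamma_j,w_j)\mapsto(c\gamma_j,w_j/c)$, and differentiating at $c=1$ gives (a). Bounding difference quotients through (L2) gives (c), and gives (b) with $H_i$ in place of $H$.

These relations survive limits and convex combinations, so they hold on $\partial f_i(x)$. Average over $i$ and use $\frac1N\sum_i\|H_iE^\top\|_F\le\|HE^\top\|_F$. ∎

**Lemma 3.** *Suppose some $p\in D(x)$ satisfies (4). Then a zero unit has $w_j=0$ and $[p]_j=0$. A live unit has*

$$q_j=\rho_jr_j>0,\qquad\|w_j\|^2\le Rq_j,\qquad r_j\ge\frac{\lambda^2}{G^2B^2R}.$$

*Proof.* Rows of $W$ in zero groups vanish. Hence (4) gives $\langle p_{w_j},w_j\rangle=-\lambda q_j$, and the definition of $q_j$ gives $\|w_j\|^2\le Rq_j$.

For a zero unit, Lemma 2(a) gives $q_j=0$. So $w_j=0$, and $[p]_j=0$ by Lemma 2(c).

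For a live unit, $\langle p_{\gamma_j},\gamma_j\rangle=-\lambda\rho_jr_j$, so $q_j=\rho_jr_j$. Moreover $\lambda=\|[p]_j\|\le GB\|w_j\|\le GB\sqrt{Rq_j}$. This gives $q_j>0$ and, since $q_j\le r_j$, the last bound. ∎

**Lemma 4.** *Consider a Conv-BN layer with ReLU before or after normalization, statistics over the whole training set, and stabilizer $\varepsilon_0>0$. At a local minimizer, every live unit has $\rho_j\ge1/2$.*

*Proof.* Let $u$ be the unit's filter and bias, $\sigma$ its scale, and $V$ the variance of the signal being normalized. For $c>0$, replace $u$ by $cu$ and $\sigma$ by $\sigma\sqrt{(V+\varepsilon_0/c^2)/(V+\varepsilon_0)}$. The unit's output is unchanged. The derivative of its squared norm must therefore vanish at $c=1$, which gives $\|u\|^2=\sigma^2\varepsilon_0/(V+\varepsilon_0)\le\|\gamma_j\|^2$. ∎

## Appendix B. Convergence Analysis of HSPG

For a set $Z$ of units, let $\Pi_Z$ be the projection that sets them to zero. On its range define $\mathcal D_Z:=\Pi_Z(D+\lambda\partial r)$.

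Clarke subdifferentials of definable locally Lipschitz functions are conservative fields, and conservativity is preserved by sums and by restriction to a subspace. So $\mathcal D_Z$ is a definable conservative field for $\psi$ with convex values. We use three published facts about such fields.

- **(F1)** Along any solution of $\dot z\in-\mathcal D_Z(z)$, we have $\frac d{dt}\psi(z)=-\|\dot z\|^2$ almost everywhere [18].
- **(F2)** The set of critical values $\{\psi(x):0\in\mathcal D_Z(x)\}$ is finite [18].
- **(F3)** Suppose $x_{k+1}\in x_k-\alpha_k(\mathcal D_Z(x_k)+\xi_k)$, the sequence is bounded, (A1-2) holds, and $\sum\alpha_k\xi_k$ converges. Then $\psi(x_k)$ converges and every limit point satisfies $0\in\mathcal D_Z(x)$. This is [17, Theorem 3.2], whose descent and Sard hypotheses follow from (F1) and (F2).

**Proof of Theorem 3.** Let $\xi_k:=p_k-\mathbb E[p_k\mid\text{past}]$. The conditional mean lies in $D(x_k)$, and $\xi_k$ is bounded when $x_k$ ranges over a bounded set.

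A fold leaves zero groups at zero, so the set of zero units can only grow after $k_0$. Call an iteration *exceptional* if it is $k_0$, or if it comes later and enlarges this set. If there are $L$ units, at most $L+1$ iterations are exceptional. Every stretch without exceptional iterations follows

$$x_{k+1}\in x_k-\alpha_k\big(\mathcal D_Z(x_k)+\Pi_Z\xi_k\big)\tag{6}$$

for one fixed $Z$, with $Z=\emptyset$ before $k_0$.

**Stability, part (i).** The set $S=\{\psi\le\psi(x_0)+\delta\}$ is compact. Stop the run when it leaves $S$. By Doob's inequality, with probability at least $1-\delta$ all partial sums of $\alpha_k\xi_k$ are $O(a/\sqrt\delta)$. Call such a run *quiet*.

If the half-space test fires at unit $j$, then $(1-\epsilon)\|[x_k]_j\|=O(\alpha_k)$, so the projection moves the iterate by $O(a)$. Folds lower $\psi$. Thus each iteration raises $\psi$ by $O(a)$ at most.

Suppose that quiet runs leave $S$ for a sequence of values $a\to0$. By (F2), choose $L+2$ disjoint intervals $[c,c']\subset(\psi(x_0),\psi(x_0)+\delta)$ whose left endpoints are not critical values for any $Z$. For each interval, consider the stretch from the last time $\psi\le c$ before $\psi$ first reaches $c'$ up to that first time. For small $a$ these stretches share no iteration, so one of them contains no exceptional iteration. Along a subsequence, its interval and its set $Z$ are fixed.

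The drift in (6) is bounded and the accumulated noise tends to zero. So the steps in this stretch sum to at least some fixed $t_0>0$. By the Arzelà–Ascoli theorem and the convergence theorem for differential inclusions with convex values [21, Chapter 1], a subsequence of the interpolated paths converges on $[0,t_0]$ to a solution $z$ of $\dot z\in-\mathcal D_Z(z)$.

This solution has $\psi(z(0))=c$ and $\psi(z(t))\ge c$. By (F1) it is constant, so $c$ is a critical value, a contradiction.

**Stationarity, part (ii).** On the event of bounded iterates, $\sum\alpha_k\xi_k$ converges almost surely, by localization and $L^2$ martingale convergence. Recursion (6) eventually holds with a final set $Z$, so (F3) applies.

At each limit point, some $p\in D(x)$ satisfies the stationarity equations for all groups outside $Z$. In particular it satisfies (4). Lemma 3 gives $[p]_j=0$ for $j\in Z$, so the point is stationary for (1).

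**Identification, part (ii).** The set $\Omega$ of limit points is compact. It is connected because $\|x_{k+1}-x_k\|\to0$. Fix a unit $j\notin Z$. By Lemma 3, the values of $r_j$ on $\Omega$ lie in $\{0\}\cup[c_0,\infty)$ for some $c_0>0$. Hence $r_j$ is either positive on all of $\Omega$ or zero on all of $\Omega$.

Suppose it is zero. Then $w_j=0$ on $\Omega$, so $w_j\to0$ along the run. By Lemma 2(c), $\|[p_k]_j\|\le\lambda/4$ for large $k$. Let $e=[x_k]_j/\|[x_k]_j\|$. The component of $[x_{k+1}]_j$ along $e$ is at most $\|[x_k]_j\|-3\alpha_k\lambda/4$. It is nonnegative, because the half-space test does not fire. The orthogonal component has norm at most $\alpha_k\lambda/4$. Therefore

$$\|[x_{k+1}]_j\|\le\|[x_k]_j\|-\alpha_k\lambda/2$$

for all large $k$, which contradicts $\sum\alpha_k=\infty$. So $Z$ is exactly the set of zero units of every limit point.

**Fold-stability, part (iii).** Since the increments tend to zero, every limit point is a limit of iterates $x_{k+1}$ with $T$ dividing $k$. For large $k$ no fold is accepted, so

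$$\psi(\mathrm{Fold}_{j,\mu_l}(x_{k+1}))\ge\psi(x_{k+1})\qquad(j\notin Z,\ l\le k).$$

The fold is continuous in $(x,\mu)$ for $\mu>0$. Pass to the limit, and use the density of $(\mu_l)$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Reduction to Interpolation

Consider minimizing $r=\|\gamma\|_1+\|W\|_F$ subject to $U\Gamma W^\top=I$. Put $K(\gamma)=U\Gamma^2U^\top$. Eliminating $W$, whose optimal value is unique, leaves

$$\Phi(\gamma)=\|\gamma\|_1+\sqrt{\operatorname{tr}K(\gamma)^{-1}},$$

with $\Phi=\infty$ when $K$ is singular.

Let $x^*$ minimize the constrained problem. Global minimizers of (3) satisfy $\psi\le\lambda r(x^*)$. So they are bounded as $\lambda\to0$, and their cluster points minimize the constrained problem. Applying the same argument in a small closed ball shows that a strict local minimizer of $\Phi$ gives a limit of local minimizers of (3).

Nonzero coordinates remain nonzero under small perturbations. It therefore suffices to prove (i) for the minimizers of $\Phi$, and (ii) for a strict local minimizer of $\Phi$.

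### C.2 Global Minimizers

Let $M=2d$, and let $U$ have independent $\mathcal N(0,1/d)$ entries and columns $u_j$. Put $\delta=\eta^2/16$ and $k=(2-\eta)d$.

Optimizing over the scale of $\gamma$ shows that a minimizer of $\Phi$ minimizes $\|\gamma\|_1^2\operatorname{tr}K(\gamma)^{-1}$. We may thus normalize to $\gamma\ge0$ and $\|\gamma\|_1=2d$, and compare values of $\operatorname{tr}K(\gamma)^{-1}$.

The inverse Wishart mean gives $\mathbb E\operatorname{tr}K(\mathbf 1)^{-1}=d^2/(d-1)$. By Markov's inequality, $\operatorname{tr}K(\mathbf 1)^{-1}\le(1+\delta)d$ with probability bounded away from zero for large $d$. It remains to show that, with probability tending to one,

$$\operatorname{tr}K(\gamma)^{-1}\ge(1+2\delta)d\quad\text{for all normalized }\gamma\text{ with at most }k\text{ nonzero entries}.\tag{7}$$

**Expectation.** We use the leave-one-out argument familiar from the Marchenko–Pastur law. Fix $\gamma\ge0$ with at most $k$ nonzero entries and $\|\gamma\|_1\le2d+2$. For $\kappa>0$, put $t=\mathbb E\operatorname{tr}(K+\kappa I)^{-1}/d$. We claim that $t\ge1+3\delta$ for some $\kappa=\kappa(\eta)$ and all large $d$, uniformly in $\gamma$.

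Suppose $t<1+3\delta$. Let $K_j=K-\gamma_j^2u_ju_j^\top$ and $\chi_j=u_j^\top(K_j+\kappa I)^{-1}u_j$. A rank-one change alters the trace of the resolvent by at most $1/\kappa$. So for large $d$,

$$\mathbb E\chi_j\le t+\frac1{\kappa d}\le t':=1+4\delta .$$

Let $\phi(z)=z^2/(1+z^2)$. The Sherman–Morrison formula and Jensen's inequality give

$$d(1-\kappa t)=\mathbb E\operatorname{tr}K(K+\kappa I)^{-1}=\sum_j\mathbb E\frac{\gamma_j^2\chi_j}{1+\gamma_j^2\chi_j}\le\sum_j\phi\big(\gamma_j\sqrt{t'}\big).$$

The function equal to $z/2$ on $[0,1]$ and to $\phi$ on $[1,\infty)$ is concave and increasing. It vanishes at zero and dominates $\phi$. Applying Jensen's inequality to it over the at most $k$ nonzero terms yields

$$1-\kappa t\le(2-\eta)\,\phi\Big(\frac{(2+2/d)\sqrt{t'}}{2-\eta}\Big).$$

As $d\to\infty$, the right side tends to $4t'(2-\eta)/((2-\eta)^2+4t')$. This limit is less than $1$, because $4t'(1-\eta)=(2-\eta)^2-\eta^3$. For small $\kappa$ and large $d$ we reach a contradiction, which proves the claim.

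**Uniformity.** The gradient of $\operatorname{tr}(K+\kappa I)^{-1}$ with respect to $U$ is $-2(K+\kappa I)^{-2}U\Gamma^2$. Its Frobenius norm is at most $2\|\gamma\|_\infty\sqrt d\,\kappa^{-3/2}$. If $\|\gamma\|_\infty\le2d^{1/4}$, Gaussian concentration therefore gives

$$\operatorname{tr}(K+\kappa I)^{-1}\ge(1+\tfrac52\delta)d\tag{8}$$

except with probability $\exp(-c\,d^{3/2})$, where $c=c(\eta)>0$. Only $\exp(O(d\log d))$ such vectors have all entries in $d^{-1}\mathbb Z$. With probability tending to one, (8) holds for all of them.

Now take any $\gamma$ as in (7). Set to zero its entries above $d^{1/4}$. There are at most $2d^{3/4}$ of them, so the trace in (8) rises by at most $2d^{3/4}/\kappa=o(d)$. Then round the remaining entries up to multiples of $1/d$. This does not increase the trace or the support, and it adds at most $2$ to $\|\gamma\|_1$. Applying (8) to the rounded vector proves (7), and hence part (i).

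### C.3 Local Minimizers

Fix $\pi$ with $1/4<\pi<1/(4-\eta)$, and let $M$ be large and odd. Form $\Lambda\subset\mathbb Z_M$ by including each set $\{b,-b\}$ independently with probability $\pi$.

Changing one choice alters $|\Lambda\cap(a-\Lambda)|$ by at most $4$. Its mean is $\pi^2M+O(1)$ for $a\ne0$, and $\pi M$ for $a=0$. By McDiarmid's inequality and a union bound, some $\Lambda$ satisfies

$$d:=|\Lambda|=(\pi+o(1))M,\qquad|\Lambda\cap(a-\Lambda)|=(\pi^2+o(1))M\quad\text{for all }a\neq0 .$$

Let $P$ be the orthogonal projector onto the Fourier modes in $\Lambda$. It is real because $\Lambda=-\Lambda$, and its diagonal entries equal $\tau:=d/M$. Its entrywise square $P\circ P$ is circulant, with eigenvalue $|\Lambda\cap(a-\Lambda)|/M$ on mode $a$. Choose $U$ with $U^\top U=P$ and $UU^\top=I_d$.

Put $\gamma_j=c\sqrt{1+s_j}$ with $c^2=\sqrt d/M$, and let $\bar s$ be the mean of the $s_j$. Up to $O(\|s\|^3)$,

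$$\|\gamma\|_1=cM\Big(1+\frac{\bar s}2-\frac{\|s\|^2}{8M}\Big),\qquad\operatorname{tr}K^{-1}=\frac d{c^2}\Big(1-\bar s+\frac{s^\top(P\circ P)s}d\Big).$$

Since $\sqrt d/c=cM$, we obtain

$$\Phi=2cM+c\Big[\frac{s^\top(P\circ P)s}{2\tau}-\frac{\|s\|^2}8-\frac{M\bar s^2}8\Big]+O(\|s\|^3).$$

The quadratic form in brackets has eigenvalue $\frac12-\frac18-\frac18>0$ on constant vectors. Its other eigenvalues are $\frac\pi2-\frac18+o(1)>0$. So $s=0$ is a strict local minimizer. All $M$ units are live there, and $M>(4-\eta)d$ for large $M$. This proves part (ii). ∎
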